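# The Privacy Cost of Assortment Size in Dynamic Assortment Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Sun (2024) introduced joint zero-concentrated differential privacy (joint zCDP) for multinomial logit (MNL) bandits. They noted that a larger assortment both exposes more of a user's preferences and teaches the platform more. We determine the net effect for a fixed catalogue. With $N$ items, assortments of size $K\le N/4$, $T\ge N$ users and a no-purchase probability bounded below, the minimax regret under $\rho$-joint zCDP is, up to logarithmic factors,

$$\min\Big\{T,\ \sqrt{NT}+\Big(NT\min\big\{T,\sqrt{NK/\rho}\big\}\Big)^{1/3}+\frac{\min\{K^{3/2},\sqrt{NK}\}}{\sqrt\rho}\Big\}.$$

The non-private rate does not depend on $K$. The private rate grows polynomially in $K$, and its last term changes exponent at $K=\sqrt N$. This term exceeds the privacy cost of choosing an assortment from fully observed preferences. We prove it by a packing argument in which good items stay disguised until the policy displays many of them together.

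## 1 Introduction

A retailer that learns from purchases can leak them through its later recommendations. Joint differential privacy limits this leak. Even if all other users pool the assortments they receive, they should learn little about the remaining user. Cho and Sun (2024) brought this requirement to dynamic assortment selection. For $d$-dimensional features and a budget $\rho=\rho_1+\rho_2$, they report regret $\tilde O((d+d^{5/2}/\rho_1+d^{3/4}/\rho_2^{1/4})\sqrt T)$. Their evidence of near-optimality consists of non-private lower bounds, including that of Chen and Wang (2018).

Their rate treats the assortment size $K$ as a constant, although $K$ is what separates assortment selection from an ordinary bandit. Their discussion identifies two opposing effects: showing more items requires more noise, but it also tests more items per user. They compare the effects by simulation. We ask what the best possible dependence on $K$ is.

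We answer this for the fixed-catalogue case of their model, which is the setting of Chen and Wang (2018). Put

$$A=\sqrt{\frac{NK}{\rho}},\qquad M=\frac{\min\{K^{3/2},\sqrt{NK}\}}{\sqrt\rho},\qquad \Psi=\sqrt{NT}+\big(NT\min\{T,A\}\big)^{1/3},$$

and let $\Phi=\min\{T,\Psi+M\}$. We show that the minimax regret is $\tilde\Theta(\Phi)$.

### 1.1 Our Contributions

**Methodological Contributions:** We give a lower-bound technique that uses privacy and partial feedback together. The comparison environment changes in response to the policy, and we show how to apply a privacy guarantee stated only for fixed user sequences to it. For the upper bound, we construct an MNL estimator in which a user can raise at most one coordinate and lower none. This allows the user's hidden assortment to amplify privacy across $K$ successive selections.

**Theoretical Contributions:** Every $\rho$-joint zCDP policy has regret $\tilde\Omega(\Phi)$ (Theorem 2), and one policy attains $\tilde O(\Phi)$ for arbitrary revenues (Theorems 1 and 3). For $T\gg N$, privacy therefore becomes free at $\rho T\approx K$, whatever the catalogue size. A policy that computes its assortments from a private billboard alone must pay $\tilde\Omega(\min\{T,N/\sqrt\rho\})$ (Proposition 1).

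### 1.2 Related Literature

**Dynamic Assortment Selection:** For a fixed catalogue with weights at most one and $K\le N/4$, the non-private minimax regret is $\tilde\Theta(\sqrt{NT})$ (Agrawal et al., 2019; Chen and Wang, 2018). We use the privacy definition of Cho and Sun (2024), but none of their theorems.

**Differentially Private Bandits:** Shariff and Sheffet (2018) studied jointly private linear contextual bandits. Additive privacy costs are now known there (Chen et al., 2025; Zhou, 2026), and Sarmasarkar (2026) treats generalized linear models. These papers play one arm per round. Chen et al. (2020) study private semi-bandits, in which the played sets are visible and every played arm returns feedback.

The closest work is Luu (2026), who determines the minimax regret of ordinary bandits under $(\epsilon,\delta)$-joint privacy. At $K=1$, our $\Phi$ is Luu's rate with $\sqrt\rho$ in place of $\epsilon$. We take three ideas from that paper:

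- Explore secretly around a public default, with separate releases for elimination and selection. This is a form of amplification by random allocation (Feldman and Shenfeld, 2025).
- Obtain the cube-root term by showing that low regret forces the display counts to reveal which items are good.
- Bound the regret of policies with visible actions by changing one user at a time.

The dependence on $K$ is new. In particular, the factor $\sqrt{\min\{K,N/K\}}$ by which $M$ exceeds $K/\sqrt\rho$ has no counterpart at $K=1$.

**Private Selection and Packing:** We use the exponential mechanism (McSherry and Talwar, 2007) and the packing method for zCDP (Bun and Steinke, 2016). Steinke and Ullman (2017) show that offline top-$K$ selection costs a factor $\sqrt K$. Their full-information bound does not give $M$; see Remark 1. Freezing an adversary's adaptive choices is a known device for pure privacy (Denisov et al., 2022). Under zCDP it has a cost, which our proof controls.

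### 1.3 Notation

Write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$, $x(S)=\sum_{i\in S}x_i$ and $L=\log T$. Throughout, $T\ge N\ge4K$ and $\rho>0$. The letter $c$ denotes positive absolute constants. The letter $C$ denotes sufficiently large constants depending only on the number $B$ introduced below. Tildes hide powers of $L$.

## 2 Problem Setting

### 2.1 Multinomial Logit Bandit

Let $\mathcal S=\{S\subseteq[N]:|S|\le K\}$. Item $i$ has a known revenue $r_i\in[0,1]$ and an unknown weight $v_i\ge0$. In round $t$ the policy offers $S_t\in\mathcal S$ and observes a choice drawn from

$$p_v(i\mid S_t)=\frac{v_i}{1+v(S_t)}\quad(i\in S_t),\qquad p_v(0\mid S_t)=\frac1{1+v(S_t)}.$$

This is the contextual model with standard basis vectors as features and $v_i=e^{\theta_i^*}$. Let $R(S,v)=\sum_{i\in S}r_ip_v(i\mid S)$, with maximizer $S^*$ and maximum $R^*$. The regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\big(R^*-R(S_t,v)\big).$$

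**Assumption 1.** For a known constant $B\ge2$, we have $v(S)\le B$ for every $S\in\mathcal S$.

Equivalently, the no-purchase probability is always at least $1/(1+B)$. The condition $p_v(i\mid S)p_v(0\mid S)\ge\kappa$ of Cho and Sun implies this with $B=1/(K\kappa)$. Our hard instances satisfy their condition with $\kappa$ of order $1/K$, the largest possible order.

### 2.2 Joint Differential Privacy

As is usual in private bandits, a user's data specify a response to every possible action. Thus user $t$ is an arbitrary function $u_t$ with $u_t(S)\in S\cup\{0\}$, and the policy observes only $u_t(S_t)$. Let $D_\alpha$ denote Rényi divergence.

**Definition 1** (Cho and Sun, 2024). A policy is *$\rho$-joint zCDP* if, for any two user sequences differing only at $t$, the two laws of $(S_s)_{s\ne t}$ satisfy $D_\alpha\le\rho\alpha$ for all $\alpha>1$. It is *$\rho$-zCDP* if the same holds for $(S_s)_{s\le T}$.

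For regret, users are independent and $u_t(S)\sim p_v(\cdot\mid S)$. Each user sees one assortment, so only these marginals matter. Any family of choice laws indexed by $S$ can be realized by a random user.

## 3 Methodology

### 3.1 Main Algorithm: `HiddenMNL`

The policy works in epochs. An epoch has a length $n$, an exploration probability $\phi\le1/2$, a distribution $\xi$ on $\mathcal S$ and a default assortment. All are determined by earlier published outputs. Each user independently *explores* with probability $\phi$ and then receives a fresh draw from $\xi$. Other users receive the default. Put

$$m=n\phi,\qquad q_i=\xi(i\in S),\qquad \mu_i=mq_i/2,\qquad I=\{i:q_i>0\}.$$

The policy also uses a public vector $a\in(0,1]^N$ with $a(S)\le1$ on $\mathcal S$. An exploring user who buys something leaves at most one *token*. With probability $1/2$ it is a *sale token* on the purchased item. For each $i\in S_t$, with probability $a_i/2$ it is a *witness token* on $i$. No other user leaves a token.

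Let $X_i$ and $Y_i$ count the epoch's sale and witness tokens on $i$. With $\Lambda=27B^3$, define for $i\in I$

$$\tilde f_i=\max\Big\{1-\frac{Y_i}{\mu_ia_i},\frac1{1+B}\Big\},\qquad \tilde v_i=\min\Big\{\Lambda a_i,\frac{X_i}{\mu_i\tilde f_i}\Big\}.\tag{1}$$

Here $\tilde f_i$ estimates the no-purchase probability when $i$ is shown. These quantities are published only through the subroutines of Section 3.3.

**Algorithm 1 (`HiddenMNL`).** Stop after $T$ users. An incomplete epoch publishes nothing.

1. *Calibration.* Run an epoch with $n_0=\lceil CL^{3/2}(N+M)\rceil$, $\phi=1/2$, $\xi$ uniform on $K$-sets and an empty default. Use only sale tokens, and set $\tilde v_i=X_i/\mu_i$. Call `PrivateAll` if $K^2\ge N$, and `PrivateTop` with $w\equiv1$ otherwise. Let $a_i'$ be $1/K$ plus the positive part of the value published for $i$, if any. Set $a=a'/\max_{S\in\mathcal S}a'(S)$.

2. Set $\mathcal C_1=\mathcal S$ and $z_1=0$, and keep the default empty. For $j=1,2,\dots$, repeat steps 3–5.

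3. *Exploration.* Set
$$n_j=\lceil N(1+1/B)^{j-1}\rceil,\quad\lambda_j=\min\{1,A/n_j\},\quad m_j=\tfrac12\min\{n_j,(Nn_j^2/\lambda_j^2)^{1/3}\}.$$
Choose $\xi$ supported on $\mathcal C_j$ to maximize $\sum_{i\in\bigcup\mathcal C_j}\log q_i$. Run an epoch of length $n_j$ with $\phi=m_j/n_j$, and form (1).

4. *Elimination.* Obtain $\hat v$ from `PrivateAll`. Let $\gamma_j=CL(\sqrt{N/m_j}+A/n_j)$. Keep in $\mathcal C_{j+1}$ those $S\in\mathcal C_j$ for which $R(S,\hat v_+)$ is within $2\gamma_j$ of its maximum over $\mathcal C_j$.

5. *New default.* If $K^2\ge N$, take any member of $\mathcal C_{j+1}$. Otherwise call `PrivateTop` with $w_i=(r_i-z_j)_+$ to obtain $\underline v$. Let $\hat S$ maximize $R(\cdot,\underline v)$ over $\mathcal S$, with value $\hat z$. If $\hat z>z_j$, make $\{i\in\hat S:r_i\ge\hat z\}$ the default. Set $z_{j+1}=\max\{z_j,\hat z\}$.

Differentiating the objective in step 3 toward a point mass at $S$ gives the usual optimal-design inequality

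$$\sum_{i\in S}1/q_i\le N\qquad\text{for all }S\in\mathcal C_j.\tag{2}$$

In particular, $q_i\ge1/N$ on $I$ in every epoch.

### 3.2 Intuitive Overview

Suppose that all weights are near $1/K$ and that $n$ users see secret uniform assortments. Raising one weight by $\gamma/K$ adds about $n\gamma/N$ sales. One user can move an item's expected sales by $K/N$, and can do so for $N/K$ items at once. The user's Euclidean influence on $K$ reported items is thus about $(K/N)\sqrt{\min\{K,N/K\}}$.

The signal exceeds the required noise when $n\gamma\gtrsim M$. Reporting all $N$ items instead requires $n\gamma\gtrsim A$. Until that time, exploration must include items that are worse by $\gamma$, which produces the cube-root term. Theorem 2 shows that adaptive designs improve on this heuristic by at most logarithmic factors.

### 3.3 Design and Analysis of Privacy Algorithms

Let $\Gamma=2\Lambda(1+B)$ and $\nu=\lceil\log_2N\rceil+1$. All noise variables are independent.

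**Algorithm 2 (`PrivateAll`).** For each $i\in I$, publish $\hat v_i=\tilde v_i+\mathrm{Lap}(s_i)$, where

$$s_i=\frac{3\Gamma}{mq_i}+\frac{36\Gamma}{n\sqrt{\rho q_i}}.$$

**Algorithm 3 (`PrivateTop`, input $w\in[0,1]^N$).** For $0\le k<\nu$, let

$$I_k=\{i:2^{-k}\le q_i<2^{1-k}\},\qquad\tau_k=\frac{3\Gamma2^k}{m}+\frac{36\Gamma}{n}\sqrt{\frac{K\nu}{\rho}}.$$

Draw $\min\{K,|I_k|\}$ items from $I_k$ without replacement, each with probability proportional to $\exp(w_i\tilde v_i/\tau_k)$. Publish each drawn item with $\check v_i=\tilde v_i+\mathrm{Lap}(\tau_k)$. For $i\in I_k$, put

$$\omega_i=C\big(\sqrt{La_i/(mq_i)}+L\tau_k\big).$$

Outside calibration, return $\underline v_i=(\check v_i-2\omega_i)_+$ for drawn items and $\underline v_i=0$ for all others.

**Theorem 1.** `HiddenMNL` is $\rho$-joint zCDP.

## 4 Regret Analysis

Our main result is the lower bound.

**Theorem 2.** For every $\rho$-joint zCDP policy, there is an instance with unit revenues and weights in $[1/K,2/K]$ on which

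$$\mathcal R_T\ge c\,L^{-3/2}\,\Phi .$$

**Theorem 3.** Under Assumption 1 and for all revenues, `HiddenMNL` satisfies

$$\mathcal R_T\le C\,L^{7/2}\,\Phi .$$

If $\rho T\ge K$, then $M\le A\le\sqrt{NT}$, so $\Phi$ has the non-private order. Conversely, the cube-root term gives

$$\Phi\ge\sqrt{NT}\,\min\Big\{\frac TN,\frac K{\rho T}\Big\}^{1/6}.$$

For $T\gg N$, the threshold $\rho T\approx K$ is therefore sharp up to logarithms. Below it, several regimes can occur. For example, $T=N^2$ and $\rho=N^{-2}$ give the following rates.

| Assortment size | Minimax regret, up to logarithms |
|---|---|
| $K\le N^{3/8}$ | $N^{3/2}K^{1/6}$ |
| $N^{3/8}\le K\le N^{1/2}$ | $NK^{3/2}$ |
| $N^{1/2}\le K\le N/4$ | $N^{3/2}K^{1/2}$ |

Cho and Sun certify privacy by computing each assortment from a zCDP billboard and the user's features. When all users have the same features, such a policy is itself $\rho$-zCDP. The next result limits every policy of this form. In the example above, its regret is nearly linear for every $K$.

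**Proposition 1.** Let $\rho\le1$. Every $\rho$-zCDP policy has regret at least $c\min\{T,N/\sqrt{\rho L}\}$ on some instance with unit revenues and weights in $[1/K,2/K]$.

**Remark 1** (Partial feedback is essential). A platform that saw each entire function $u_t$ could run the exponential mechanism over $\mathcal S$ on doubling batches. Total revenue has sensitivity one and $\log|\mathcal S|\le K\log(N+1)$, so its regret would be $\tilde O(\sqrt{KT}+K/\sqrt\rho)$. No argument that remains valid under full information can therefore establish the term $M$.

**Remark 2** (Scope). Theorem 2 also covers policies that must show exactly $K$ items. It uses privacy against arbitrary choice functions, and we do not claim it for users restricted to rankings. The regret theorem and simulations of Cho and Sun use i.i.d. features, which we do not treat. The constant in Theorem 3 depends on $B$. We have not optimized constants or logarithms, and we do not claim polynomial running time.

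---

# Supplementary Materials

Section S.1 proves privacy, Section S.2 the lower bounds and Section S.3 the upper bound. Section S.4 states the published results that we use.

## S.1 Proof of Theorem 1: Privacy Guarantee

Fix user $t$. Condition on the history before that user's epoch and on the other users' assortments and tokens within it. Their law does not depend on $u_t$. Later rounds depend on $u_t$ only through the epoch's published output, so it suffices to analyze that output.

**Step 1. The effect of a token.** A token on $i$ changes only $\tilde v_i$, and raises it by an amount in $[0,\Gamma/(mq_i)]$. This is immediate for a sale token. A witness token lowers $\tilde f_i$ from some $f$ to $f'\ge f-1/(\mu_ia_i)$. It therefore raises $\tilde v_i$ by at most

$$\Lambda a_i(1-f'/f)\le\Lambda(1+B)/\mu_i=\Gamma/(mq_i).$$

Let $\pi_i$ be the probability that user $t$ leaves a token on $i$. For every choice function,

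$$\pi_i\le\phi q_i,\qquad\sum_i\pi_i\le\phi\le1/2.$$

**Step 2. The token stays hidden.** View the output as a sequence of Laplace releases and draws. Let $P_0$ be its law when the user leaves no token. At any step, let $\delta_i$ be $\Gamma/(mq_i)$ divided by the scale used for $i$. Then $\delta_i\le1/3$.

A token on $i$ multiplies a step's conditional density by at most $e^{1/3}$ when $i$ is released or drawn, and by at most one otherwise. Each item is released at most twice and drawn at most once. So every output prefix has likelihood ratio at most $e$ relative to $P_0$. Having no token has prior probability at least $1/2$. Bayes' rule therefore bounds the posterior probability of a token on $i$, after any prefix, by $\pi_i'\le2e\pi_i\le6\pi_i$.

**Step 3. One step.** We compare the next output's conditional density with that under $P_0$.

At a Laplace release of $i$, the ratio is at most $1+\pi_i'(e^{\delta_i}-1)$. By Jensen's inequality it is at least $e^{-\pi_i'\delta_i}$. Its logarithm is thus bounded in absolute value by $\epsilon=12\pi_i\delta_i$.

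At a draw, let $\chi$ be the conditional law under $P_0$. A token that raises the exponent of $i$ by $\delta\in[0,\delta_i]$ multiplies the probability of outcome $o$ by

$$\frac{e^{\delta\mathbf 1\{o=i\}}}{1+\chi(i)(e^\delta-1)}.$$

The posterior average of this factor is at most $1+2\pi_o'\delta_o$. By Jensen's inequality it is at least $\exp(-2\sum_i\chi(i)\pi_i'\delta_i)$. So the log ratio is bounded by $\epsilon=12\max_i\pi_i\delta_i$.

**Step 4. Composition.** The steps of `PrivateAll` satisfy

$$\sum\epsilon^2\le\frac\rho9\sum_i\frac{\pi_i^2}{\phi^2q_i}\le\frac\rho9.$$

`PrivateTop` has at most $2K\nu$ steps, each with $\epsilon\le12\Gamma/(n\tau_k)\le\frac13\sqrt{\rho/(K\nu)}$. The total sum of squares is at most $\rho/3$.

Two choice functions share the same $P_0$. If their bounds at step $s$ are $\epsilon_s$ and $\epsilon_s'$, Lemma S4 gives

$$D_\alpha\le\frac\alpha2\sum_s(\epsilon_s+\epsilon_s')^2\le\rho\alpha.\qquad\square$$

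## S.2 Proof of Theorem 2: Lower Bound

Fix a $\rho$-joint zCDP policy. Let $\mathcal R$ be its largest regret over instances with unit revenues and weights in $[1/K,2/K]$. Let $T_i$ count the displays of item $i$, and put $H(h)=\{i:T_i\ge h\}$.

For disjoint $O,G\subseteq[N]$ and $\gamma,\Delta\in(0,1/2]$, define $v^{O,G}$ to equal $(1+\gamma+\Delta)/K$ on $O$, $(1+\gamma)/K$ on $G$, and $1/K$ elsewhere. On these instances,

$$R^*-R(S,v)=\frac{v(S^*)-v(S)}{(1+v(S^*))(1+v(S))}\ge\frac{v(S^*)-v(S)}9.\tag{S1}$$

Suppose that the $K$ weights in $S^*$ exceed all others by at least $x/K$, and that $i$ is uniform in $S^*$. Then (S1) and Markov's inequality give

$$\mathcal R\ge\frac x9\,\mathbb E(T-T_i),\qquad\text{and}\qquad\mathcal R\le\frac{xT}{36}\ \Longrightarrow\ \Pr(T_i\ge T/2)\ge\frac12.\tag{S2}$$

### S.2.1 Overview on Key Lemmas

The first lemma is group privacy, with the changed users' own assortments removed.

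**Lemma S1.** Let $P$ and $Q$ arise from independent random users whose laws differ only in the rounds $J$. If $F$ is determined by $(S_t)_{t\notin J}$, then

$$\sqrt{\log(1/Q(F))}\le\sqrt{\log(1/P(F))}+|J|\sqrt\rho.$$

The second lemma is the core of the proof. It says that display counts cannot separate good items from the rest too early. Set $\zeta=e^{70}$, $\eta=1/(160\zeta)$ and $c_1=\sqrt{\eta/2}/400$.

**Lemma S2.** Let $N\ge K/\eta$ and $h>0$. Let $(O,G)$ be a uniformly random disjoint pair of fixed sizes $|O|<K$ and $|G|=g$, where $1\le g\le N/4$. Suppose that

$$\gamma\le c_1L^{-3/2}\min\Big\{1,\frac KT\sqrt{\frac{\min\{g,N/K\}}\rho}\Big\}.$$

Then the following cannot both hold under $v^{O,G}$:

$$\text{(a)}\ \ \mathbb E|G\cap H(h)|\ge g/4,\qquad\text{(b)}\ \ \mathbb E|H(h/2)\setminus(O\cup G)|\le\eta N.$$

The third lemma handles catalogues within a constant factor of $K$.

**Lemma S3.** $\mathcal R\ge c\min\{T,K/\sqrt\rho\}$.

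### S.2.2 Proof of Theorem 2

**Step 1. Small catalogues.** Lemma S5 gives $\mathcal R\ge c\sqrt{NT}$. Also $(NTA)^{1/3}\le\sqrt{NT}+A$ and $M\le A$. If $N<4K/\eta$, then $A=O(K/\sqrt\rho)$ and Lemma S3 completes the proof. Assume from now on that $N\ge4K/\eta$.

**Step 2. The term $M$.** Take $O=\emptyset$, $g=K$, $h=T/2$ and $\gamma=c_1L^{-3/2}\min\{1,M/T\}$. There are at most $KT$ displays, so $|H(T/4)|\le4K\le\eta N$ and (b) holds. If $\mathcal R\le\gamma T/36$, then (S2) gives (a), contradicting Lemma S2. Hence

$$\mathcal R\ge cL^{-3/2}\min\{T,M\}.$$

**Step 3. The cube-root term.** Take $|O|=K-1$, $g=\lfloor N/4\rfloor\ge K$ and

$$\gamma=\frac{c_1}3L^{-3/2}\min\{1,A/T\},\qquad\Delta=\Big(\frac{\eta\gamma N}{4T}\Big)^{1/3},\qquad h=\frac K{8\Delta^2}.$$

Since $\min\{g,N/K\}\ge N/(8K)$, Lemma S2 applies. We claim that $\mathcal R\ge c\Delta T$. If $h>T/2$, then $\Delta T\le\sqrt{KT}$ and Step 1 suffices. Otherwise suppose that $\mathcal R\le\Delta T/36$. We verify (a) and (b).

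Choose $i$ uniformly from $G$ and move it into $O$. Given the resulting pair, $i$ is uniform among its $K$ best items. By (S2), $\Pr(T_i\ge h)\ge1/2$ in the modified instance, on average.

The two instances differ only in the weight of $i$, say $w$ and $w'=w+\Delta/K$. Consider $S\ni i$ and put $Z=1+v(S\setminus\{i\})$. The two choice laws agree conditionally on $i$ not being bought. Bounding the remaining binary Kullback–Leibler divergence by chi-square divergence gives

$$\mathrm{KL}\le\frac{Z\,\Delta^2/K^2}{w'(Z+w)^2}\le\frac{\Delta^2}K.$$

The event $\{T_i\ge h\}$ is decided after at most $\lceil h\rceil-1$ such choices have been observed. By the chain rule and Pinsker's inequality, its probabilities under the two instances differ by at most $\sqrt{h\Delta^2/(2K)}=1/4$. This proves (a).

Displayed items outside $O\cup G$ can be replaced by unused items of $G$. By (S1), each such display costs at least $\gamma/(9K)$. Therefore

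$$\mathbb E|H(h/2)\setminus(O\cup G)|\le\frac{18K\mathcal R}{\gamma h}\le\frac{4\Delta^3T}\gamma=\eta N,$$

which is (b). This contradicts Lemma S2, so

$$\mathcal R\ge c\Delta T\ge cL^{-1/2}(NT\min\{T,A\})^{1/3}.$$

The largest of the three lower bounds gives the theorem. $\square$

### S.2.3 Proofs of the Key Lemmas

**Proof of Lemma S1.** Consider fixed user sequences differing only at some $t\in J$. The event $F$ does not involve $S_t$, so Definition 1 and Hölder's inequality give

$$P(F)\le(e^{\rho\alpha}Q(F))^{1-1/\alpha}.$$

The right side is concave in $Q(F)$. The inequality therefore persists for independent random users whose laws differ only at $t$. Writing $x=\log(1/P(F))$, we obtain

$$\log(1/Q(F))\le\inf_{\alpha>1}\Big\{\frac{\alpha x}{\alpha-1}+\rho\alpha\Big\}=(\sqrt x+\sqrt\rho)^2.$$

Now change the users in $J$ one at a time. $\square$

**Proof of Lemma S2.** Suppose that (a) and (b) hold. Put

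$$b=\min\{g,\lfloor\eta N/K\rfloor\},\qquad\ell=\lceil L\rceil,\qquad\beta=\ell\gamma/K.$$

We have $b\ge1$ and $b\ge(\eta/2)\min\{g,N/K\}$. The hypothesis on $\gamma$ thus gives

$$\beta\le\frac1{40},\qquad40\beta T\sqrt\rho\le\frac15\sqrt{b/L}.\tag{S3}$$

Choose a uniform $b$-subset $W$ of $G$. Let $G_0=G\setminus W$ and $U=[N]\setminus(O\cup G_0)$. Given $(O,G_0)$, the set $W$ is uniform among the $b$-subsets of $U$, and $|U|\ge N/2$.

**Step 1. Two environments.** For $D\subseteq W$, write $p_D$ for the choice law under $v^{O,G_0\cup D}$. Thus $p_W$ is the true law, while $p_D$ disguises the items of $W\setminus D$ as ordinary items. Call $S$ *crowded for $D$* if $|S\cap(W\setminus D)|\ge\ell$.

If $S$ is not crowded, passing from $p_D$ to $p_W$ lowers no numerator and raises the denominator by at most $\beta$. Hence

$$p_W(\cdot\mid S)\ge(1-\beta)p_D(\cdot\mid S).$$

Flag each round independently with probability $\beta$, and let $J$ be the set of flagged rounds. The policy does not see the flags. Start with the revealed set $D_1=\emptyset$. If $t\notin J$ and $S_t$ is crowded for $D_t$, set $D_{t+1}=D_t\cup(S_t\cap W)$. Otherwise set $D_{t+1}=D_t$.

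Define environments $\mathbb P$ and $\mathbb Q$ by the following choice laws, where $D=D_t$.

| | Unflagged, both environments | Flagged, $\mathbb P$ | Flagged, $\mathbb Q$ |
|---|---|---|---|
| $S_t$ crowded | $p_W$ | $p_W$ | $p_D$ |
| $S_t$ not crowded | $p_D$ | $(p_W-(1-\beta)p_D)/\beta$ | $p_D$ |

Under $\mathbb P$, averaging over the current flag gives $p_W$ whatever the past. The assortments and choices therefore have exactly their law under $v^{O,G}$. Under $\mathbb Q$, the choice in round $t$ always has law $p_{D_{t+1}}(\cdot\mid S_t)$.

Let $H'$ be the set of items of $U$ displayed at least $h/2$ times in unflagged rounds. Define

$$F=\big\{|W\cap H'|\ge b/10,\ \ |H'|\le80\eta N,\ \ |J|\le40\beta T\big\}.$$

**Step 2. $F$ is likely under $\mathbb P$.** Given $(O,G)$, the run is independent of $W$. So (a) gives $\mathbb E|W\cap H(h)|\ge b/4$.

If $i\in W$ belongs to $H(h)$ but not to $H'$, more than half of its first $\lceil h\rceil$ displays were flagged. Each flag is independent of $W$ and of the assortments up to and including its round. By Markov's inequality, this event has probability at most $2\beta$ given $W$. Thus $\mathbb E|W\cap H'|\ge b/5$, and

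$$\mathbb P(|W\cap H'|\ge b/10)\ge1/10.$$

By (b), $\mathbb E|H'|\le b+\eta N\le2\eta N$. Each of the other two conditions in $F$ therefore fails with probability at most $1/40$. Hence $\mathbb P(F)\ge1/20$.

**Step 3. $F$ is exponentially unlikely under $\mathbb Q$.** Generate the choices from independent uniform variables. Condition on these variables, the policy's coins and $(O,G_0,J)$. The set $W$ is still uniform.

Call $\sigma=(E_1,\dots,E_T)$, with $E_t=D_{t+1}\setminus D_t$, the *schedule*. Under $\mathbb Q$, the assortment $S_t$ is a function of $E_1,\dots,E_{t-1}$ and has no other dependence on $W$. In particular, $H'=H'_\sigma$ is a function of $\sigma$. The sets $E_t$ are disjoint, and each is either empty or a subset of $S_t$ with at least $\ell$ elements.

Let $D_\sigma=\bigcup_tE_t$, and put $x=2b\zeta/N=b/(80\eta N)$, so that $Kx\le1/80$. Summing over the possible schedules one round at a time gives

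$$\sum_\sigma x^{|D_\sigma|}\le\Big(1+\sum_{k\ge\ell}(Kx)^k\Big)^T\le(1+1/T)^T\le e.$$

For the realized schedule, let $Y=(W\cap H')\setminus D_\sigma$. Then $W\supseteq D_\sigma\cup Y$ and $|W\cap H'|\le|D_\sigma|+|Y|$. Any fixed $k$-set lies in $W$ with probability at most $(2b/N)^k$. Summing over all candidates $(\sigma,Y)$ yields

$$\mathbb E_{\mathbb Q}\Big[\zeta^{|W\cap H'|}\mathbf 1\{|H'|\le80\eta N\}\Big]\le\sum_\sigma x^{|D_\sigma|}(1+x)^{80\eta N}\le e^{1+b}.$$

Consequently $\mathbb Q(F)\le e^{2b}\zeta^{-b/10}=e^{-5b}$.

**Step 4. Privacy compares the environments.** Both environments are adaptive, so Lemma S1 does not apply to them directly. Condition on $(O,G_0,W,J)$, with $|J|\le40\beta T$. The schedule and the event $F$ are now determined by $(S_t)_{t\notin J}$. There are at most $(T+1)^b$ schedules, since each item of $W$ is revealed once or never. Let $F_\sigma$ be the event that $F$ occurs with schedule $\sigma$.

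Fix $\sigma$. Define $P^\sigma$ and $Q^\sigma$ by the table in Step 1, using the sets $D_t$ prescribed by $\sigma$ regardless of the run. These environments have independent users, whose laws differ only in the rounds $J$. On $F_\sigma$, the prescribed sets equal the actual ones. Every run in $F_\sigma$ thus has the same probability under $P^\sigma$ as under $\mathbb P$, and under $Q^\sigma$ as under $\mathbb Q$. So the inequality of Lemma S1 holds for $\mathbb P(F_\sigma)$ and $\mathbb Q(F_\sigma)$.

Discard the schedules with $\mathbb P(F_\sigma)<(T+1)^{-b}/40$. Their total probability is at most $1/40$. Each remaining schedule has $\log(1/\mathbb P(F_\sigma))\le5bL$. By (S3),

$$\log\frac{\mathbb P(F_\sigma)}{\mathbb Q(F_\sigma)}\le\frac25\sqrt{5bL}\sqrt{b/L}+\frac b{25L}\le b.$$

Summing over these schedules and removing the conditioning gives

$$\mathbb Q(F)\ge e^{-b}\big(\mathbb P(F)-1/40\big)\ge e^{-b}/40>e^{-5b}.$$

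This contradicts Step 3. $\square$

**Proof of Lemma S3 and Proposition 1.** Let $G$ be a uniform $K$-set and let $i$ be uniform in $G$. Write $p^1$ and $p^0$ for the choice laws under $v^{\emptyset,G}$ and $v^{\emptyset,G\setminus\{i\}}$. As in Step 1 above,

$$p^1=(1-\gamma/K)p^0+(\gamma/K)p'$$

for some choice law $p'$. Under $p^0$, the run is independent of $i$ given $G\setminus\{i\}$. So for every $t$,

$$\Pr(i\in S_t)\le\frac K{N-K+1}\le\frac{4K}{3N}\le\frac13.$$

Fix $s$ and switch users $t=s-1,\dots,1$ from $p^0$ to $p^1$, in that order. Switching user $t$ increases $\Pr(i\in S_s)$ by $(\gamma/K)d_t$, where $d_t$ is the increase when that user follows $p'$ instead of $p^0$. If the total increase is at most $1/6$ for every $s$, then (S2) gives $\mathcal R\ge\gamma T/18$.

Under joint zCDP, letting $\alpha\downarrow1$ and using Pinsker's inequality gives $d_t\le\sqrt\rho$. The choice $\gamma=\min\{1/2,K/(6T\sqrt\rho)\}$ proves Lemma S3.

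Now suppose that the policy is $\rho$-zCDP. On assortments without $i$ we have $p'=p^0$, so $d_t$ is also the increase in $\Pr(i\in S_s\cap S_t)$. Apply Lemma S4(iii) with $\delta=1/(12T)$, so that $\epsilon=O(\sqrt{\rho L})$. Users before $t$ still follow $p^0$, and therefore

$$d_t\le(1-e^{-\epsilon})\Pr(i\in S_t)+\delta\le\frac{4\epsilon K}{3N}+\delta.$$

The choice $\gamma=\min\{1/2,N/(16\epsilon T)\}$ proves Proposition 1. $\square$

## S.3 Proof of Theorem 3: Upper Bound

There are at most $CL$ epochs. Call an epoch *good* if the following hold:

- Every token count $X$ satisfies $|X-\mathbb EX|\le C(\sqrt{L\,\mathbb EX}+L)$.
- Every Laplace variable has absolute value at most $4L$ times its scale.
- Every item drawn from $I_k$ has score $w_i\tilde v_i$ within $5L\tau_k$ of the best remaining score.

Given the past, the counts are binomial. Bernstein's inequality, the Laplace tail and the form of the drawing probabilities show that each individual condition fails with probability at most $T^{-4}$. Failures thus add at most $C$ to the regret. Below we assume that all completed epochs are good.

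Put $f_i=\mathbb E_\xi[1/(1+v(S))\mid i\in S]$, which lies in $[1/(1+B),1]$. Then $\mathbb EX_i=\mu_if_iv_i$ and, after calibration, $\mathbb EY_i=\mu_ia_i(1-f_i)$.

**Step 1. Calibration.** Write $x_i=f_iv_i$. The choice of $n_0$ ensures that $|\tilde v_i-x_i|\le x_i/2+1/K$ and that every noise or selection error is at most $1/K$. A published value therefore lies in $[x_i/2-2/K,\ 3x_i/2+2/K]$. It follows that $a'(S)\le3B$ on $\mathcal S$, and that $x_i\le4a_i'$ for published items.

If $i$ was not published, then $K$ other items were drawn. One of them, say $i'$, has $v_{i'}\le B/K$. Since $\tilde v_i\le\tilde v_{i'}+1/K$, we obtain $x_i\le(3B+6)/K\le6Ba_i'$. In both cases,

$$v_i\le(1+B)(6B)(3B)a_i\le\Lambda a_i.$$

Calibration and epoch 1 together cost at most $n_0+N\le CL^{3/2}(\Psi+M)$.

**Step 2. Elimination.** Since $v_i\le\Lambda a_i$, the truncations in (1) cannot increase the errors. Hence

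$$|\tilde v_i-v_i|\le\frac{1+B}{\mu_i}\big(|X_i-\mathbb EX_i|+\Lambda|Y_i-\mathbb EY_i|\big)\le C\Big(\sqrt{\frac{La_i}{mq_i}}+\frac L{mq_i}\Big).\tag{S4}$$

For $S\in\mathcal C_j$, (2) and Cauchy–Schwarz give $\sum_{i\in S}\sqrt{a_i/q_i}\le\sqrt N$ and $\sum_{i\in S}q_i^{-1/2}\le\sqrt{NK}$. Since $m_j\ge N/2$, we conclude that $\sum_{i\in S}|\hat v_i-v_i|\le\gamma_j$.

The partial derivatives of $R(S,\cdot)$ are bounded by one in absolute value on nonnegative vectors. So $|R(S,\hat v_+)-R(S,v)|\le\gamma_j$ on $\mathcal C_j$. By induction, $S^*$ is never eliminated, and every member of $\mathcal C_{j+1}$ has revenue gap at most $4\gamma_j$.

Every epoch that starts has $n_j\le2T$, and $n_{j+1}\le2n_j$. The definition of $m_j$ gives

$$n_j\sqrt{N/m_j}\le C\Psi,\qquad m_j\lambda_j\le C\Psi.\tag{S5}$$

For $j\ge2$ we have $m_j\le n_{j-1}$ and $\lambda_{j-1}\le2\lambda_j$. Exploration in epoch $j$ therefore costs at most

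$$m_j\min\{1,4\gamma_{j-1}\}\le CL\,m_j\big(\sqrt{N/m_{j-1}}+\lambda_{j-1}\big)\le CL\Psi.$$

If $K^2\ge N$, then $A=M$, and the default costs at most $4n_j\gamma_{j-1}\le CL(\Psi+M)$.

**Step 3. The default when $K^2<N$.** By (S4) and goodness, the errors $|\tilde v_i-v_i|$, $|\check v_i-\tilde v_i|$ and the selection error of a drawn item $i$ are each at most $\omega_i$. Thus $\underline v\le v$, and $\underline v_i\ge\tilde v_i-3\omega_i$ for drawn items. We use the standard identity

$$R(S,v)-z=\frac{\sum_{i\in S}v_i(r_i-z)-z}{1+v(S)}.\tag{S6}$$

At $(\hat S,\underline v,\hat z)$ the numerator is zero. Deleting the items with $r_i<\hat z$, and then raising $\underline v$ to $v$, keeps it nonnegative. So the default of epoch $j$ has revenue at least $z_j$. In particular, $d_j:=R^*-z_j\ge0$.

Form $S'$ from $S^*$ by replacing each undrawn item $i$ with a distinct drawn item $i'\notin S^*$ from the same class $I_k$. This is possible because any class with an undrawn item has $K$ drawn items. Item $i$ was available when $i'$ was drawn, so

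$$w_{i'}\underline v_{i'}\ge w_iv_i-\omega_i-4\omega_{i'}.$$

The same inequality holds with $i'=i$ for the drawn items of $S^*$. Moreover, $\sum_{i\in S'}1/q_i\le2N$ by (2). Summing and applying Cauchy–Schwarz as before gives

$$\sum_{i\in S'}w_i\underline v_i\ge\sum_{i\in S^*}w_iv_i-\Delta_j\ge R^*-\Delta_j,\qquad\Delta_j=CL^{3/2}\Big(\sqrt{\frac N{m_j}}+\frac M{n_j}\Big).$$

The second inequality uses $w_i\ge r_i-R^*$ and (S6).

Delete from $S'$ the items with $w_i=0$. If $d_j\ge\Delta_j$, then (S6) gives $\hat z-z_j\ge(d_j-\Delta_j)/(1+B)$. Otherwise $d_{j+1}\le d_j<\Delta_j$. In either case,

$$d_{j+1}\le\frac B{1+B}\,d_j+\Delta_j.$$

Multiply by $N(1+1/B)^j$ and telescope. By (S5), the default in epoch $j$ costs at most

$$n_jd_j\le C\Big(N+\sum_{k<j}n_k\Delta_k\Big)\le CL^{5/2}(\Psi+M).$$

**Step 4. Combining the results.** Summing over the epochs gives $\mathcal R_T\le CL^{7/2}(\Psi+M)$. Since also $\mathcal R_T\le T$, the theorem follows. $\square$

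## S.4 Technical Lemmas

**Lemma S4** (Bun and Steinke, 2016).

(i) If $|\log(dP/dQ)|\le\epsilon$, then $D_\alpha(P\|Q)\le\alpha\epsilon^2/2$ for all $\alpha>1$.

(ii) Suppose that the conditional laws of the $s$-th outputs of two sequential mechanisms have $D_\alpha\le x_s$ after every common prefix. Then their joint laws have $D_\alpha\le\sum_sx_s$.

(iii) For every $\delta\in(0,1)$, a $\rho$-zCDP mechanism is $(\epsilon,\delta)$-differentially private with $\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}$.

**Lemma S5** (Chen and Wang, 2018, Theorem 1 and its construction). If $K\le N/4$, every policy has regret at least $10^{-3}\min\{T,\sqrt{NT}\}$ on some instance with unit revenues and weights in $[1/K,3/(2K)]$.
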